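\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\Hc{\mathcal{H}}
\newcommand\gss{\mathcal{G}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{Model-free output feedback for noise-free Markovian jump linear systems: Polynomial settling time and a cryptographic barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies model-free control of discrete-time Markovian jump linear systems (MJLSs) in which only the mode and an output are measured. The plant is noise-free, and the transition matrix and a bound $n$ on the order are known. We construct one controller, using exact real numbers and unlimited computation, that stabilizes every mean-square stabilizable and detectable plant in the mean-square sense, learning phase included. Its settling time is nearly linear in the number of unknown coefficients and polynomial in a condition number $\kappa$ of the plant. With a stop rule added, its input almost surely equals the optimal full-state feedback for a quadratic input-output cost after finitely many steps. For two modes, scalar input and output, and $\kappa$ a sufficiently large multiple of $\log n$, the settling time is $n^2$ up to logarithmic factors, and this is optimal in the worst case. In contrast, under the learning-with-errors assumption, no controller with polynomial running time has polynomial settling time, even for two modes, scalar input and output, and $\kappa=n$. With more modes, and under an assumption on local pseudorandom generators, the failure occurs with probability at least one half.
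\end{abstract}

\section{Introduction}
Markovian jump linear systems describe plants whose dynamics change abruptly, for example through component failures or packet losses. When the model is available, their quadratic optimal control reduces to coupled algebraic Riccati equations (CARE) \citep{costa}.

Several works remove the need for a model. For instance, \citet{badfar} learn the optimal gains of a noise-free MJLS by Q-learning, with known transition probabilities and without an initial stabilizing policy. \citet{sattar} identify a noisy MJLS from one trajectory and obtain regret bounds. Both works measure the full state, and the first names partially measured states as a direction for further research.

For a system with a single mode, this step is well understood. The state of an observable plant is a linear function of a window of past inputs and outputs, so Q-learning can be applied to that window \citep{lewis,rizvi}. For an MJLS, such a function depends on all the modes in the window. The number of kernel matrices is then exponential in the window length, and mean-square detectability does not ensure that any finite window works. Input-output identification has been studied for mean-square stable switched systems \citep{sarkar}. Switching controllers need no stability assumption \citep{martensson,fu,sun}, but they search through a list of candidates, and a list covering all plants by a grid is exponentially long. To our knowledge, it has not been determined whether an unknown MJLS can be stabilized from its outputs in polynomially many steps.

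We answer this question for noise-free plants with measured modes and known transition probabilities. The answer depends on the computation allowed. With unlimited computation, a single controller stabilizes all mean-square stabilizable and detectable plants of order at most $n$, and its settling time is polynomial in the dimensions and a condition number (Theorem~\ref{th:main}). It can also be made exactly optimal after an almost surely finite time (Theorem~\ref{th:opt}). The quadratic dependence of the settling time on $n$ cannot be improved, apart from logarithmic factors (Theorem~\ref{th:lower}). With polynomial computation, polynomial settling time is impossible under either of two standard cryptographic assumptions (Theorems~\ref{th:lwe} and~\ref{th:prg}). This obstruction covers every efficient Q-learning scheme, whatever function approximator it uses.

The controller adapts the halving principle of online learning \citep{littlestone}. The difficulty is that a failed control action may refute only the model that proposed it. We overcome this by superposing the closed loops of many models and handing over the signals of refuted models to the survivors. Blending of candidate controllers also appears in \citet{kuipers}; the handover is what makes the present analysis work. The hardness proofs build on the use of cryptography against learning by \citet{kearns}, \citet{klivans} and \citet{daniely}.

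The paper is arranged in the following way. Section~\ref{sec:back} gives the background and the problem. Section~\ref{sec:comm} constructs a controller from a finite committee of models. Section~\ref{sec:learn} selects the committees and proves convergence. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_M^2=x^TMx$. An $N$-matrix is a tuple $A=(A_1,\dots,A_N)$. The cardinality of a finite set is $|\cdot|$, and $\E[X;E]$ is the expectation of $X$ times the indicator of the event $E$. The letter $c$ denotes positive absolute constants that may change from line to line.

\section{Background and problem statement}\label{sec:back}
This section describes the plant, recalls its model-based controller, and specifies the information available for learning.

\subsection{System description}
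We consider the system
\begin{equation}\label{eq:sys}
\gss:\quad x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad y_k=C_{\theta_k}x_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $y_k\in\R^q$. The mode $\theta_k$ is a Markov chain with $N$ values and transition matrix $\Phi=[p_{ij}]$, which need not be ergodic. We put $z_k=[y_k^T~u_k^T]^T$ and $\mathcal E_i(P)=\sum_jp_{ij}P_j$. A \emph{model} is a point
\[
h=(A,B,C,x_0)\in\R^d,\qquad d=Nn(n+m+q)+n.
\]

\begin{definition}
The closed loop is mean-square stable if $\sum_k\E\|x_k\|^2<\infty$ for every initial state and mode. For a given initial condition, its settling time is the least $T$ such that $\E\|x_k\|^2\le1$ for all $k\ge T$.
\end{definition}

\begin{definition}\label{def:reg}
Let $\kappa\ge32$. A model is $\kappa$-regular if there are $N$-matrices $K,L,P,S$ such that $x_0,A_i,B_i,C_i,K_i,L_i$ have norm at most $\kappa$, the symmetric matrices $P_i,S_i$ lie between $I$ and $\kappa I$, and
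\begin{equation}\label{eq:lyap}
\begin{aligned}
(A_i-B_iK_i)^T\mathcal E_i(P)(A_i-B_iK_i)&\le P_i-I,\\
(A_i-L_iC_i)^T\mathcal E_i(S)(A_i-L_iC_i)&\le S_i-I
\end{aligned}
\end{equation}
for every mode $i$. We call $(K,L,P,S)$ a certificate.
\end{definition}

By the coupled Lyapunov criterion \citep[Theorem 3.9]{costa}, a model is mean-square stabilizable and detectable exactly when it is $\kappa$-regular for some $\kappa$. Thus $\kappa$ is a condition number. Appending zero states preserves $\kappa$-regularity, so $n$ may be any upper bound on the order.

Throughout, $\delta=1/(10\kappa)$. Then $\kappa^{-2}\le\delta$ and $1+1/\delta\le\kappa^2$, so for $M\ge0$
\begin{equation}\label{eq:young}
\|a+b\|_M^2\le(1+\delta)\|a\|_M^2+\kappa^2\|b\|_M^2.
\end{equation}
Since $P_i-I\le(1-10\delta)P_i$, it follows that
\begin{equation}\label{eq:step}
\|(A_i-B_iK_i)x+b\|^2_{\mathcal E_i(P)}\le(1-9\delta)\|x\|^2_{P_i}+\kappa^3\|b\|^2.
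\end{equation}
The same inequality holds with $A_i-L_iC_i$ and $S$.

\subsection{Model-based optimal controller}
For weights $Q_i>0$ and $R_i>0$, the cost is
\begin{equation}\label{eq:cost}
\mathbb J=\E\sum_{k=0}^\infty\big(y_k^TQ_{\theta_k}y_k+u_k^TR_{\theta_k}u_k\big).
\end{equation}

\begin{theorem}[{\citealt[Chapter 4 and Appendix A]{costa}}]\label{th:care}
If $\gss$ is mean-square stabilizable and detectable, the CARE with weights $C_i^TQ_iC_i$ and $R_i$ has a unique positive semidefinite solution $P^*$. The feedback $u_k=-K^*_{\theta_k}x_k$ with
\[
K_i^*=\big(R_i+B_i^T\mathcal E_i(P^*)B_i\big)^{-1}B_i^T\mathcal E_i(P^*)A_i
\]
is mean-square stabilizing and minimizes \eqref{eq:cost}.
\end{theorem}

The minimum is over all causal inputs. Indeed, by the observer form of \eqref{eq:step}, every input of finite cost gives $\sum_k\E\|x_k\|^2<\infty$.

\subsection{Problem statement}
\begin{assumption}\label{as:info}
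The controller knows $\Phi$ and the dimensions $n,m,q$. At time $k$ it has measured $(\theta_s,y_s)$ exactly for all $s\le k$.
\end{assumption}

The controller is not given $A,B,C,x_0$, the number $\kappa$, or a stabilizing policy, and it cannot reset the plant. We seek mean-square stability of the whole learning process, a short settling time, and eventually the input of Theorem~\ref{th:care}.

\section{Committee control for MJLS}\label{sec:comm}
In this section, we combine finitely many models into one controller. We prove that it has a Lyapunov function as long as most of the models predict the output correctly.

\subsection{Committee control algorithm}
For a model $h$, let $x_k^h$ be the state it produces under the actual modes and inputs, and define
\begin{equation}\label{eq:psi}
\psi_k(h)=\sum_{s=0}^k\|y_s-C^h_{\theta_s}x_s^h\|^2 .
\end{equation}
For given data, this is a polynomial in $h$ of degree at most $2(k+2)$. The model is \emph{consistent} at time $k$ if $\psi_k(h)=0$.

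A \emph{committee} formed at time $\tau$ is a set of $J\ge1$ consistent $\kappa$-regular models, each with a certificate. Let $\Hc_k$ be the set of members that are still consistent at time $k$. The committee stays in office only while
\begin{equation}\label{eq:office}
|\Hc_k|>(1-\eta)J,\qquad \eta=\kappa^{-16}.
\end{equation}

Each member $h$ generates a virtual input $v^h$, and $\xi^{g,h}$ denotes the response of member $g$ to it. Starting from $\xi_\tau^{g,h}=x_\tau^g$, we set, for $g,h\in\Hc_k$,
\begin{align}
v_k^h&=-K^h_{\theta_k}\xi_k^{h,h}+\varepsilon_k,\qquad u_k=\frac1J\sum_{h\in\Hc_k}v_k^h,\label{eq:input}\\
\tilde\xi_{k+1}^{g,h}&=A^g_{\theta_k}\xi_k^{g,h}+B^g_{\theta_k}v_k^h.\label{eq:prop}
\end{align}
The excitation $\varepsilon_k$ is uniform on the ball of radius $2^{-k}$ in $\R^m$. It is drawn after any committee of time $k$ has been formed, independently of the modes and of the past. If the committee is still in office at time $k+1$, the survivors $g,h\in\Hc_{k+1}$ take over the signals of the refuted members:
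\begin{equation}\label{eq:hand}
\xi_{k+1}^{g,h}=\tilde\xi_{k+1}^{g,h}+b^g,\qquad
b^g=\frac1{|\Hc_{k+1}|}\sum_{h'\in\Hc_k\setminus\Hc_{k+1}}\tilde\xi_{k+1}^{g,h'}.
\end{equation}
This handover preserves the sum over $h$. By induction,
\begin{equation}\label{eq:inv}
x_k^g=\frac1J\sum_{h\in\Hc_k}\xi_k^{g,h},\qquad g\in\Hc_k.
\end{equation}

\subsection{Stability proof of committee control}
We assume that some committee is in office at every time. Let $\F_k$ be generated by $(\theta_s,\varepsilon_s)$, $s\le k$.

\begin{lemma}\label{lem:exc}
Let $\varphi$ be an affine map whose coefficients are determined by the mode path and $\varepsilon_0,\dots,\varepsilon_{\tau-1}$. Almost surely, $\varphi(u_\tau,\dots,u_{k-1})=0$ only if $\varphi$ is identically zero.
\end{lemma}
\begin{proof}
Condition on the variables that determine $\varphi$. The claim is clear if $\varphi$ is constant. Otherwise, let $u_s$ be the last argument on which it depends, and condition also on all excitations before time $s$. By \eqref{eq:input}, $u_s$ is a fixed vector plus a positive multiple of $\varepsilon_s$. It therefore lies in a given proper affine subspace with probability zero.
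\end{proof}

\begin{lemma}\label{lem:agree}
Almost surely, $C^g_{\theta_k}\xi_k^{g,h}=C^h_{\theta_k}\xi_k^{h,h}$ for all $k$ and all $g,h\in\Hc_k$.
\end{lemma}
\begin{proof}
Let $\phi_k^g(a,v_\tau,\dots,v_{k-1})$ be the state of $g$ at time $k$ when it starts from $ax_\tau^g$ at time $\tau$ and is driven by $v$ along the actual modes. This map is linear. By \eqref{eq:prop}, \eqref{eq:hand} and induction, $\xi_k^{g,h}=\phi_k^g(\zeta_k^h)$ for an argument $\zeta_k^h$ that does not depend on $g$.

If $g$ and $h$ are both consistent, the linear map $C^g_{\theta_k}\phi_k^g-C^h_{\theta_k}\phi_k^h$ vanishes at $(1,u_\tau,\dots,u_{k-1})$. By Lemma~\ref{lem:exc}, it is then almost surely the zero map, so it vanishes at $\zeta_k^h$. There are only countably many choices of $\tau$, $k$ and the indices of the two members.
\end{proof}

Define $V_k=V_k^{\rm c}+\kappa^{-10}V_k^{\rm o}$, where
\[
V_k^{\rm c}=\frac1J\sum_{h\in\Hc_k}\|\xi_k^{h,h}\|^2_{P^h_{\theta_k}},\qquad
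V_k^{\rm o}=\frac1{J^2}\sum_{g,h\in\Hc_k}\|\xi_k^{g,h}\|^2_{S^g_{\theta_k}}.
\]

\begin{lemma}\label{lem:drift}
Let $E_k$ be the event that the committee of time $k$ is still in office at time $k+1$. Then
\begin{align}
\|z_k\|^2&\le\kappa^3(V_k+4^{-k}),\label{eq:z}\\
\E[V_{k+1};E_k\mid\F_k]&\le(1-6\delta)V_k+\kappa^74^{-k}.\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
We omit the subscript $\theta_k$. Equation \eqref{eq:inv} and Lemma~\ref{lem:agree} give $y_k=J^{-1}\sum_hC^h\xi_k^{h,h}$. Hence $\|y_k\|^2\le\kappa^2V_k^{\rm c}$. Similarly, $\|u_k\|^2\le2\kappa^2V_k^{\rm c}+2\cdot4^{-k}$, which proves \eqref{eq:z}.

Define $\tilde V^{\rm c},\tilde V^{\rm o},\tilde V$ by the same formulas as above, with the vectors $\tilde\xi_{k+1}$, the mode $\theta_{k+1}$, and sums over $\Hc_k$. Inequality \eqref{eq:step} gives
\[
\E[\tilde V^{\rm c}\mid\F_k]\le(1-9\delta)V_k^{\rm c}+\kappa^54^{-k}.
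\]
By Lemma~\ref{lem:agree},
\[
\tilde\xi_{k+1}^{g,h}=(A^g-L^gC^g)\xi_k^{g,h}+\big(L^gC^h\xi_k^{h,h}+B^gv_k^h\big).
\]
The last term has squared norm at most $\kappa^5(\|\xi_k^{h,h}\|^2+4^{-k})$. The observer form of \eqref{eq:step} yields
\[
\E[\tilde V^{\rm o}\mid\F_k]\le(1-9\delta)V_k^{\rm o}+\kappa^8(V_k^{\rm c}+4^{-k}).
\]
Combining the two estimates,
\begin{equation}\label{eq:pre}
\E[\tilde V\mid\F_k]\le(1-8\delta)V_k+\kappa^64^{-k}.
\end{equation}

On $E_k$, fewer than $\eta J$ members are refuted and at least $J/2$ remain. The Cauchy--Schwarz inequality in \eqref{eq:hand} gives
\[
\frac1J\sum_{g\in\Hc_{k+1}}\|b^g\|^2_{S^g_{\theta_{k+1}}}\le4\eta\tilde V^{\rm o}.
\]
Using \eqref{eq:young} and $P_i^g\le\kappa S_i^g$, we obtain on $E_k$
\[
V_{k+1}\le(1+\delta)\tilde V+4\kappa^2(\kappa+1)\eta\tilde V^{\rm o}
\le(1+\delta)\tilde V+\kappa^{-12}\tilde V^{\rm o}\le(1+2\delta)\tilde V.
\]
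Together with \eqref{eq:pre}, this proves \eqref{eq:drift}.
\end{proof}

\begin{remark}
The constants in Lemma~\ref{lem:drift} do not depend on the size of the committee, and the true model need not be a member. Any number of individual refutations is harmless while \eqref{eq:office} holds.
\end{remark}

\section{Model-free learning}\label{sec:learn}
Two tasks remain. A new member is chosen after the past modes are known, so we need a bound on its state that permits such a choice. We also need to select committees so that few are ever formed. After treating both, we state the algorithm and prove its convergence.

\subsection{State bounds for consistent models}
Fix $\kappa$ and one certificate for each $\kappa$-regular model $h$. By \eqref{eq:lyap}, the matrices $F_i^h=A_i^h-L_i^hC_i^h$ have norm at most $\sqrt\kappa$. Divide the range of each of their entries into intervals of length $1/(n^2\kappa^4)$. This partitions the $\kappa$-regular models into
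\[
M\le(d\kappa)^{6d}
\]
nonempty \emph{cells}, and $\|F_i^g-F_i^h\|\le1/(n\kappa^4)$ within a cell. For each cell $\mu$, let $F^\mu,S^\mu$ be the matrices of one fixed element. In the manner of \citet{schweppe}, define $X_0^\mu=\kappa^2I$ and
\[
X_{k+1}^\mu=(1+\delta)F^\mu_{\theta_k}X_k^\mu(F^\mu_{\theta_k})^T+\kappa^5\Big(\frac{\tr X_k^\mu}{n^2\kappa^8}+\|z_k\|^2\Big)I,\qquad
r_k^\mu=\tr(S^\mu_{\theta_k}X_k^\mu).
\]

\begin{lemma}\label{lem:cell}
Every model $h\in\mu$ that is consistent at time $k$ satisfies $\|x_k^h\|^2\le r_k^\mu$. Moreover, $r_0^\mu\le n\kappa^3$ and
\[
\E[r_{k+1}^\mu\mid\F_k]\le(1-8\delta)r_k^\mu+n\kappa^6\|z_k\|^2.
\]
\end{lemma}
\begin{proof}
A consistent model obeys $x_{k+1}^h=F^\mu_{\theta_k}x_k^h+b$, where
\[
b=(F^h_{\theta_k}-F^\mu_{\theta_k})x_k^h+L^h_{\theta_k}y_k+B^h_{\theta_k}u_k,\qquad
\|b\|^2\le\kappa^3\Big(\frac{\|x_k^h\|^2}{n^2\kappa^8}+\|z_k\|^2\Big).
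\]
Since $(a+b)(a+b)^T\le(1+\delta)aa^T+\kappa^2\|b\|^2I$, induction gives $x_k^h(x_k^h)^T\le X_k^\mu$. Taking traces proves the first claim. The bound on $r_0^\mu$ is immediate. Finally, $X_{k+1}^\mu$ is $\F_k$-measurable and $\tr\mathcal E_i(S^\mu)\le n\kappa$. Thus \eqref{eq:lyap} bounds the conditional expectation by $(1-9\delta+\kappa^{-2})r_k^\mu+n\kappa^6\|z_k\|^2$.
\end{proof}

\subsection{Formulation of the committee}
For $Z\subset\R^d$, let $\rk(Z,D)$ be the dimension of the space of functions on $Z$ given by polynomials of degree at most $D$. By linear algebra, there are $\rk(Z,D)$ points of $Z$ at which these polynomials can take arbitrary values. We call such points an \emph{interpolation set} of degree $D$.

Part (a) of the next lemma is a standard property of Hilbert functions; see \citet[Chapter 9]{cox} for background. Part (b) is a dimension argument in the spirit of \citet{ronyai}.

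\begin{lemma}\label{lem:rank}
\emph{(a)} The ratio $\rk(Z,D)/\binom{D+d}{d}$ is at most one. It does not increase when $Z$ shrinks or $D$ grows. If $D=d\Delta$, then $\rk(Z,D+\Delta)\le3\rk(Z,D)$.

\emph{(b)} If a polynomial $\psi$ of degree at most $\Delta$ is nonzero at $j$ points of an interpolation set of degree $D$, then
\[
\rk(Z\cap\{\psi=0\},D+\Delta)\le\rk(Z,D+\Delta)-j.
\]
\end{lemma}
\begin{proof}
(a) Fix a graded monomial order. Call a monomial standard if, on $Z$, it is not a linear combination of smaller ones. There are $\rk(Z,D)$ standard monomials of degree at most $D$, and divisors of standard monomials are standard.

From a standard monomial of degree exactly $D$, one can lower the exponent of a single variable in $D$ ways. The result and the chosen variable determine the original monomial. Therefore
\[
D\,\big(\rk(Z,D)-\rk(Z,D-1)\big)\le d\,\rk(Z,D-1).
\]
So the rank grows by a factor at most $1+d/D$, which is exactly the growth factor of the binomial coefficient. The last claim follows from $(1+1/\Delta)^\Delta\le3$, and the others are immediate.

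(b) Multiply $\psi$ by the Lagrange polynomials of the $j$ points. The products have degree at most $D+\Delta$, are linearly independent on $Z$, and vanish on $Z\cap\{\psi=0\}$.
\end{proof}

\subsection{Implementation of algorithm}
Let $T_k$ be the least power of two exceeding $k$, and put $\Delta_k=4T_k$ and $D_k=d\Delta_k$. Then $\deg\psi_k\le\Delta_k$. Let $Z_k^\mu$ be the set of models in the cell $\mu$ that are consistent at time $k$.

\begin{algorithm}[H]
\caption{Model-free output feedback}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Measure $\theta_k$ and $y_k$.
\If{$k=0$, or $k$ is a power of two, or \eqref{eq:office} fails}
\State Take the least $\kappa\in\{32,64,\dots\}$ with a consistent $\kappa$-regular model.
\State For each cell $\mu$, take an interpolation set of degree $D_k$ in $Z_k^\mu$.
\State Make their union the new committee, and set $\xi_k^{g,h}=x_k^g$.
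\Else
\State Perform the handover \eqref{eq:hand}.
\EndIf
\State Apply the input \eqref{eq:input} and compute \eqref{eq:prop}.
\EndFor
\end{algorithmic}
\end{algorithm}

The value of $\kappa$ in use at time $k$ is called the \emph{level} and is denoted by $\kappa_k$. It never decreases. For a fixed time, level and mode history, all conditions in the algorithm are semialgebraic. Certificates and interpolation sets can therefore be selected by semialgebraic, hence measurable, rules \citep[Chapter 6]{dries}.

\subsection{Convergence of algorithm}
For a fixed level $\kappa$, put $\alpha_k=d\kappa(k+2)$. Since $D_k+\Delta_k+1\le\alpha_k$,
\begin{equation}\label{eq:count}
M\binom{D_k+\Delta_k+d}{d}\le\alpha_k^{7d}.
\end{equation}

\begin{lemma}\label{lem:count}
On every trajectory, the number $e_k$ of committees of level $\kappa$ formed up to time $k$ is at most $22\kappa^{16}d\log\alpha_k$.
\end{lemma}
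\begin{proof}
By Lemma~\ref{lem:rank}(a), the quantity
\[
\Omega_k=\sum_\mu\rk(Z_k^\mu,D_k+\Delta_k)\Big/\bigg(M\binom{D_k+\Delta_k+d}{d}\bigg)
\]
is at most one and nonincreasing in $k$. By \eqref{eq:count}, $\Omega_k\ge\alpha_k^{-7d}$ whenever $\kappa_k=\kappa$.

Suppose that a committee formed at time $\tau$ is replaced at a time $s<T_\tau$. Then $D_s=D_\tau$, and $\psi_s$ is nonzero at $\eta J$ or more members. By Lemma~\ref{lem:rank}(b), the numerator of $\Omega$ falls by at least $\eta J$. By part (a), it was at most $3J$. Hence $\Omega_s\le(1-\eta/3)\Omega_\tau$.

Such replacements thus produce at most $21\eta^{-1}d\log\alpha_k$ committees of level $\kappa$. The first committee and those formed at powers of two add at most $2+\log_2(k+1)$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:info}, Algorithm~\ref{alg} makes every mean-square stabilizable and detectable system $\gss$ mean-square stable. If the true model is $\kappa$-regular, then for every initial mode and every $k$,
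\begin{equation}\label{eq:main}
\E\big[\|x_k\|^2+\|u_k\|^2\big]\le\exp\Big(c\,\kappa^{16}d\log^2(d\kappa)-\frac{k}{8\kappa}\Big).
\end{equation}
In particular, the settling time is at most $c\,\kappa^{17}d\log^2(d\kappa)$.
\end{theorem}
\begin{proof}
Let $\bar\kappa$ be the least level at which the true model is regular. It is at most twice the number in the statement, and the algorithm never exceeds it. Put $\rho=1-1/(2\bar\kappa)$. In the rest of the proof, $\kappa\le\bar\kappa$ denotes a level.

\emph{Step 1: a Lyapunov function for level $\kappa$.} Define weights on the cells of this level by
\[
w_k^\mu=\begin{cases}
1/M,&\kappa_k<\kappa,\\[2pt]
J_\mu\big/\big(M\binom{D_k+d}{d}\big),&\kappa_k=\kappa,\\[2pt]
0,&\kappa_k>\kappa,
\end{cases}
\]
where $J_\mu$ is the number of members that the current committee originally had in $\mu$. The weights are constant while a committee is in office. By Lemma~\ref{lem:rank}(a), they never increase, and $w_k=\sum_\mu w_k^\mu\le1$. With $\gamma=1/(n\kappa^{11})$, set
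\[
W_k=w_kV_k+\gamma\sum_\mu w_k^\mu r_k^\mu,
\]
where the first term is omitted unless $\kappa_k=\kappa$. Define $W_{k+1}^-$ in the same way from $V_{k+1}$, $r_{k+1}^\mu$ and the old weights $w_k^\mu$, keeping the first term only if $\kappa_k=\kappa$ and $E_k$ occurs.

When $\kappa_k=\kappa$, inequality \eqref{eq:z} gives $\gamma n\kappa^6\|z_k\|^2\le\delta(V_k+4^{-k})$. When $\kappa_k<\kappa$, we use $\gamma n\kappa^6\le1$. Lemmas~\ref{lem:drift} and~\ref{lem:cell} then give, in all cases,
\begin{equation}\label{eq:W}
\E[W_{k+1}^-\mid\F_k]\le\rho W_k+\kappa^84^{-k}+\|z_k\|^2\mathbf 1_{\{\kappa_k<\kappa\}},
\end{equation}
because $1-5\delta\le\rho$.

\emph{Step 2: the price of a new committee.} If a committee of level $\kappa$ is formed at time $k+1$, Lemma~\ref{lem:cell} gives
\[
V_{k+1}\le\frac{2\kappa}J\sum_h\|x_{k+1}^h\|^2\le\frac{2\kappa}J\sum_\mu J_\mu r_{k+1}^\mu .
\]
Thus $w_{k+1}V_{k+1}\le2\kappa\sum_\mu w_k^\mu r_{k+1}^\mu$, and $W_{k+1}\le\Gamma W_{k+1}^-$ with $\Gamma=n\kappa^{13}$. In every other case, $W_{k+1}\le W_{k+1}^-$. The same estimate at time zero gives $\Gamma^{-e_0}W_0\le\gamma n\kappa^3\le1$. By \eqref{eq:W}, the numbers $a_k=\E[\Gamma^{-e_k}W_k]$ satisfy $a_0\le1$ and
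\begin{equation}\label{eq:a}
a_{k+1}\le\rho a_k+\kappa^84^{-k}+\E\big[\|z_k\|^2;\kappa_k<\kappa\big].
\end{equation}

\emph{Step 3: induction over the levels.} Suppose that $\E[\|z_k\|^2;\kappa_k<\kappa]\le b_k\rho^k$ for a nondecreasing sequence $b_k\ge1$. For $\kappa=32$ this holds with $b_k=1$. Iterating \eqref{eq:a} gives $a_k\le4(k+1)\kappa^8b_k\rho^k$.

When $\kappa_k=\kappa$, we have $w_k\ge\alpha_k^{-7d}$ by \eqref{eq:count}, and so $\|z_k\|^2\le\kappa^3(\alpha_k^{7d}W_k+4^{-k})$. Lemma~\ref{lem:count} bounds $\Gamma^{e_k}$ deterministically. Consequently,
\[
\E\big[\|z_k\|^2;\kappa_k\le\kappa\big]\le\alpha_k^{c\kappa^{16}d\log(d\kappa)}\,b_k\rho^k,
\]
which is the induction hypothesis for the next level. The exponents grow geometrically with the level. Their sum is thus at most $a=c\bar\kappa^{16}d\log(d\bar\kappa)$, and
\[
\E\|z_k\|^2\le\big(d\bar\kappa(k+2)\big)^a\rho^k.
\]
Lemma~\ref{lem:cell}, applied to the cell of the true model at level $\bar\kappa$, gives the same bound for $\E\|x_k\|^2$ with a larger $c$. Finally, $\rho^k\le e^{-k/(2\bar\kappa)}$ and $(k+2)^ae^{-k/(4\bar\kappa)}\le(4a\bar\kappa)^a$. This proves \eqref{eq:main}, and the other claims follow.
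\end{proof}

We now turn to optimality. Call two models \emph{equivalent} at time $k$ if, from their own states at that time, they produce the same outputs for all inputs and all mode continuations of positive probability. The \emph{stop rule} ends Algorithm~\ref{alg} at the first time $\sigma$ at which all consistent models in $\R^d$ are equivalent. The controller then selects a consistent regular model $h$ and applies its optimal feedback to the simulated state $x_k^h$.

\begin{theorem}\label{th:opt}
Let Assumption~\ref{as:info} hold, let $Q,R$ be known, and let $\gss$ be mean-square stabilizable and detectable. With the stop rule, the closed loop is mean-square stable. Almost surely, $\sigma<\infty$ and $u_k=-K^*_{\theta_k}x_k$ for all $k\ge\sigma$.
\end{theorem}
\begin{proof}
The difference of the outputs of two models is the output of an MJLS of order $2n$. Let $\mathcal N_i^s$ be the subspace of its states whose free output vanishes at steps $0,\dots,s$ along all possible paths from mode $i$. The tuples $(\mathcal N_i^s)_i$ decrease, and each is obtained from the previous one by the same rule. They therefore reach a limit $(\mathcal N_i)_i$ within $2nN$ steps.

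If the models are inequivalent at time $k$, there are two possibilities. Either their joint state lies outside $\mathcal N_{\theta_k}$, or, for some mode $i$ accessible from $\theta_k$ and some $j$ with $p_{ij}>0$, the range of the input matrix of mode $i$ is not contained in $\mathcal N_j$. In both cases, there is a possible path of length at most $\bar L=N(2n+1)$ along which the output difference is a nonzero affine function of the inputs. In particular, equivalence is a finite algebraic condition.

Run the algorithm without stopping, and put $Z_k=\{h\in\R^d:\psi_k(h)=0\}$. Let $p_{\min}$ be the least positive entry of $\Phi$. If $k<\sigma$, then $Z_k$ contains two inequivalent models. By Lemma~\ref{lem:exc}, $Z_{k+\bar L}\ne Z_k$ with probability at least $p_{\min}^{\bar L}$, conditionally on the history before $\varepsilon_k$ is drawn. By the conditional Borel--Cantelli lemma, $Z_k$ almost surely shrinks infinitely often on $\{\sigma=\infty\}$. Hilbert's basis theorem excludes this for algebraic sets, so $\sigma<\infty$ almost surely.

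After time $\sigma$, the selected model and the true one assign the same cost to every input adapted to the modes. This cost is strictly convex in the input, so the two optimal inputs coincide. The true system therefore follows the feedback of Theorem~\ref{th:care}. Its remaining expected state energy is at most a constant times $\E\|x_\sigma\|^2$. This is bounded by the sum $\sum_k\E\|x_k\|^2$ for the unstopped algorithm, which is finite by Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
No polynomial bound on $\sigma$ is claimed, and the powers of $\kappa$ have not been optimized. Algorithm~\ref{alg} uses exponentially large committees and permits an exponentially large transient. Such transients are unavoidable even without jumps \citep{chen}. The next section shows that heavy computation is also unavoidable, under cryptographic assumptions.
\end{remark}

\section{Complexity analysis}\label{sec:lower}
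In this section, $m=q=1$. We embed a prediction game in a regular MJLS and derive three lower bounds from it.

\subsection{Construction of the plants}
A \emph{program} of length $\ell$ consists of matrices $G_0^t,G_1^t\in\R^{n_t\times n_{t-1}}$, $1\le t\le\ell$, with $n_0=n_\ell=1$. It computes
\[
f(w)=G^\ell_{w_\ell}\cdots G^1_{w_1},\qquad w\in\{0,1\}^\ell.
\]
Its size is $\sum_tn_t$. It has bound $\beta\ge16$ if $\E\|G^t_{w_t}\cdots G^s_{w_s}x\|^2\le\beta\|x\|^2$ for uniform $w$, all $s\le t$, and all $x$. The \emph{game} of $f$ is
\begin{equation}\label{eq:game}
Y_0=1,\qquad Y_{t+1}=f(w^t)Y_t+U_t.
\end{equation}
Here the words $w^t$ are independent and uniform. The player chooses $U_t$, possibly at random, knowing only $w^0,\dots,w^t$ and $Y_0,\dots,Y_t$.

\begin{lemma}\label{lem:plant}
A program of length $\ell$, size $n'$ and bound $\beta$ gives two plants, both of order at most $2n'+1$ and $2\beta(2\ell+3)$-regular, with the following properties.

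\emph{(a)} The first has two independent, equally likely modes. Every controller defines a player, without reference to $f$, such that $\E y_{j(2\ell+3)}^2\ge\E Y_j^2$.

\emph{(b)} The second has $2\ell$ modes and a transition matrix depending only on $\ell$. Every controller defines a player, without reference to $f$, such that $y_{j\ell}=Y_j$.
\end{lemma}
\begin{proof}
(a) Label the modes $0$ and $1$. Encode $w$ by the block $110\,w_10\,w_20\cdots w_\ell0$ of length $\Lambda=2\ell+3$. The pattern $11$ occurs only at the start of a block, and a block ends in $0$. Two occurrences of blocks therefore cannot overlap.

For each of the $\ell+3$ fixed letters, insert into the program a layer equal to $\sqrt2I$ for the correct letter and to zero otherwise. Each new layer is an independent scalar with second moment one, so the bound $\beta$ is preserved. Denote the resulting layers by $\hat G^t$. The plant has state $(x^0,\dots,x^{\Lambda-1})$, of dimension $2n'+1$, and
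\[
x^t_{k+1}=\hat G^t_{\theta_k}x_k^{t-1}\ \ (0<t<\Lambda),\qquad
x^0_{k+1}=\hat G^\Lambda_{\theta_k}x_k^{\Lambda-1}+u_k,\qquad y_k=x_k^0.
\]
Initially $x^0=1$ and all other components are zero.

Let $K_i$ be the first row of $A_i$ and $L_i$ its first column. All these matrices have norm at most $\sqrt{2\beta}$. Each of $A-BK$ and $A-LC$ removes one link from the cycle of layers. A product $\Psi_k$ of $k$ such matrices vanishes for $k\ge\Lambda$. For $k<\Lambda$, it sends distinct components to distinct components through partial products of the program. Hence $\E[\Psi_k^T\Psi_k\mid\theta_0=i]\le2\beta I$. The sums of these expectations over $k\ge0$ satisfy \eqref{eq:lyap}, so the plant is $2\beta\Lambda$-regular.

Put $\lambda=2^{(\ell+3)/2}$. With probability $\lambda^{-2j}$, the first $j\Lambda$ modes form $j$ blocks. Given this event, the encoded words are independent and uniform. Since blocks do not overlap, up to time $j\Lambda$ we then have $y_k=u_{k-1}$ unless $\Lambda$ divides $k$, and
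\[
y_{(t+1)\Lambda}=\lambda f(w^t)y_{t\Lambda}+u_{(t+1)\Lambda-1}.
\]
Thus $Y_t=\lambda^{-t}y_{t\Lambda}$ follows \eqref{eq:game}, and a player can reproduce all observations of the controller. The factor $\lambda^{2j}$ cancels the probability $\lambda^{-2j}$, which gives the inequality.

(b) Let the mode consist of a clock modulo $\ell$, started at zero, and an independent fair bit. Use the same plant with the original layers, selected by the bit. Replace the right-hand side of the equation for $x^0_{k+1}$ by zero unless the clock shows $\ell-1$. Regularity follows as before. The output is $Y_j$ at time $j\ell$ and zero at all other times.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $Y_0=1$ and $Y_{t+1}=256\,\omega_tY_t+U_t$, where $\omega_t$ is independent of $(U_0,\omega_0,\dots,\omega_{t-1},U_t)$. Suppose that $\omega_t$ is distributed as $\sum_{s=1}^b2^{-s}\chi_s$ with independent fair signs $\chi_s$. The value $b=\infty$ is allowed and gives the uniform law on $[-1,1]$. Then
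\[
\Prob\big[|Y_j|\ge4^j\big]\ge1-2^{-j}-j2^{1-b}.
\]
\end{lemma}
\begin{proof}
Complete the sum with further independent signs to obtain a uniform $\omega_t'$ with $|\omega_t'-\omega_t|\le2^{-b}$. If $Y_t\ne0$, put $g_t=-U_t/(256Y_t)$. Call step $t$ exceptional if $|\omega_t'-g_t|\le2^{1-b}$. This has conditional probability at most $2^{1-b}$. At any other step,
\[
|Y_{t+1}|\ge128\,|\omega_t'-g_t|\,|Y_t|>0.
\]
We have $\E|\omega_t'-g|^{-1/2}\le2$ for every real $g$. Hence the expectation of $|Y_j|^{-1/2}$, on the event that no step is exceptional, is at most $(2/\sqrt{128})^j\le4^{-j}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Lower bound for arbitrary controllers}
\begin{theorem}\label{th:lower}
There is an absolute constant $c_0$ with the following property. For every large $n$ and every causal, possibly randomized, output-feedback controller, there is a $(c_0\log n)$-regular plant of order $n$, with two independent and equally likely modes, such that $\E y_k^2\ge2^{n^2/512}$ for some $k\ge n^2/512$.
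\end{theorem}
\begin{proof}
Take $r=2^s$ with $8r+1\le n\le16r$, and let $\Sigma$ be an $r\times r$ matrix. Consider the following program of length $2s+1$ and size at most $4r$.

Each of the first $s$ layers maps $x$ to $(x,0)$ or $(0,x)$, according to its letter. The middle layer is $256\,\Sigma/\sqrt r$ for both letters. Each of the last $s$ layers keeps the half of the coordinates selected by its letter and multiplies it by $\sqrt2$. The program returns $256$ times the entry of $\Sigma$ addressed by the word. All layers except the middle one preserve the mean square norm.

Let the entries of $\Sigma$ be independent and uniform on $[-1,1]$. With probability at least $3/4$, we have $\|\Sigma\|\le c\sqrt r$ \citep[Theorem 4.4.5]{vershynin}. For such matrices, $\beta$ is an absolute constant, and the plant of Lemma~\ref{lem:plant}(a) is $(c_0\log n)$-regular.

Put $j=r^2/2$. The first $j$ words address distinct entries with probability at least $2^{-j}$. Given such words, Lemma~\ref{lem:grow} applies with $b=\infty$. So, with conditional probability at least $1/2$, both $|Y_j|\ge4^j$ and $\|\Sigma\|\le c\sqrt r$ hold. By averaging, some $\Sigma$ with this norm bound has $\E Y_j^2\ge16^j2^{-j-1}\ge2^j$. Since $j\ge n^2/512$, Lemma~\ref{lem:plant}(a) gives the result.
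\end{proof}

For this class, $d=2n^2+5n$. Theorems~\ref{th:main} and~\ref{th:lower} show that the best worst-case settling time is $n^2$ up to powers of $\log n$. The same holds for the logarithm of $\sum_k\E\|z_k\|^2$.

\subsection{Lower bounds for efficient controllers}
A controller is \emph{efficient} if it is a randomized algorithm that receives $n$, $\Phi$ and the measurements, and returns a rational $u_k$ within time polynomial in $n+N+k$ on every history. The plants below have rational outputs, which are supplied exactly.

\begin{assumption}[Learning with errors]\label{as:lwe}
Let $\nu$ range over the powers of two, and let $s$ be uniform in $\mathbb Z_{\nu^2}^\nu$. A sample is $(a,a^Ts+e)$ modulo $\nu^2$, where $a$ is uniform and $e$ is a rounded centered Gaussian with standard deviation $\nu$. No randomized polynomial-time algorithm distinguishes polynomially many samples from uniform ones with advantage at least $1/2$ for all large $\nu$.
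\end{assumption}

This is the assumption of \citet{regev}. It is supported by quantum reductions from worst-case lattice problems, which hold for any modulus \citep{peikert}.

\begin{theorem}\label{th:lwe}
Let Assumption~\ref{as:lwe} hold. For every efficient controller and every integer $\varrho\ge1$, there are infinitely many $n$ with the following property. Some $n$-regular plant of order $n$, with two independent and equally likely modes, has $\E y_k^2\ge2^{n^\varrho}$ at some time $k\ge n^\varrho$.
\end{theorem}
\begin{proof}
Let a word consist of the binary digits of $(a,b)\in\mathbb Z_{\nu^2}^{\nu+1}$ and one dummy letter. Its length $\ell=2(\nu+1)\log_2\nu+1$ is odd, so $\lambda$ in Lemma~\ref{lem:plant} is an integer. Define $f_s(w)=4\nu$ if $b-a^Ts$ has a representative in $[-\nu^2/4,\nu^2/4)$, and $f_s(w)=-4\nu$ otherwise.

A program for $f_s$ stores the partial sum of $b-a^Ts$ as a coordinate vector in $\R^{\nu^2}$, and each digit acts by a cyclic shift. All layers are isometries except the last, which is a row with entries $\pm4\nu$. Thus $\beta=16\nu^4$, and the size is at most $\nu^2(\ell+1)$. For large $\nu$ and $n=\nu^6$, Lemma~\ref{lem:plant}(a) gives an $n$-regular plant of order at most $n$.

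Put $j=n^\varrho+2$. We construct a test on $3j$ pairs $(a_t,b_t)$. Draw fair bits $\iota_t$, and let $w^t$ encode $(a_t,b_t+\iota_t\nu^2/2)$ with a random dummy letter. Give it the label $f_t=4\nu(-1)^{\iota_t}$. Fix a random tape for the player defined by the controller, and offer the words in order. If the current value is $Y$ and the player answers $U$, accept the round when
\[
|f_tY+U|\ge4\nu|Y|,
\]
and continue from $f_tY+U$. Otherwise, rewind the player to the start of the round. The test succeeds when $j$ rounds have been accepted. All numbers have polynomial length, so the test runs in polynomial time.

If the pairs are uniform, the sign of $f_t$ is independent of $w^t$ and of the past. At least one of the two signs leads to acceptance. Each round is thus accepted with conditional probability at least $1/2$, and the test succeeds with probability $1-o(1)$.

If the pairs are samples with secret $s$, then $f_t=f_s(w^t)$ whenever $|e_t|<\nu^2/4$. This holds for all $t$ with probability $1-o(1)$. By Assumption~\ref{as:lwe}, for infinitely many $\nu$ there is an $s$ for which the test succeeds, with all labels correct, with probability at least $1/3$.

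Fix this $s$. There are at most $8^j$ possible sets of accepted indices. By the union bound, the game of $f_s$, played without rewinding on $j$ independent words of this distribution, reaches $|Y_j|\ge(4\nu)^j$ with probability at least $8^{-j}/3$. Since $a_t$ is uniform, each word has at most $\nu^2$ times its uniform probability. For uniform words, we conclude that
\[
\E Y_j^2\ge(4\nu)^{2j}\,\nu^{-2j}\,8^{-j}/3=2^j/3\ge2^{n^\varrho}.
\]
Lemma~\ref{lem:plant}(a) completes the proof.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} settles all plants in the class of Theorem~\ref{th:lwe} within $cn^{19}\log^2n$ steps. The gap is not caused by its use of real numbers. On the plants in the proof, one can cancel the multiplier predicted by a majority of the secrets that fit the data. Each error halves this set, and the first correct prediction brings the state to zero. This needs only integer arithmetic and polynomially many steps, but exponential computation.
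\end{remark}

The second moment in Theorem~\ref{th:lwe} is carried by rare mode paths. To obtain failure on typical paths, we use the generator of \citet{goldreich}, under the assumption adopted by \citet{daniely} to prove that finite automata are hard to learn.

\begin{assumption}[Local pseudorandom generators]\label{as:prg}
For every $\varsigma>1$, there are an integer $a$ and a function $\chi:\{\pm1\}^a\to\{\pm1\}$ with the following property. Let $s$ be uniform in $\{\pm1\}^\nu$, and draw $\nu^\varsigma$ independent uniform $a$-tuples $I$ of distinct indices. Every randomized polynomial-time algorithm distinguishes the pairs $(I,\chi(s_I))$ from pairs with independent fair signs with advantage at most $1/3$, for all large $\nu$.
\end{assumption}

\begin{theorem}\label{th:prg}
Let Assumption~\ref{as:prg} hold. For every efficient controller and every integer $\varrho\ge1$, there are infinitely many $n$ with the following property. Some $n$-regular plant of order $n$, with at most $\log^4n$ modes, has $\Prob[|y_k|\ge4^{n^\varrho}]\ge1/2$ at some time $k\ge n^\varrho$.
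\end{theorem}
\begin{proof}
Take $a$ and $\chi$ for $\varsigma=2\varrho+1$. Let $r$ be a large power of two, and put
\[
\nu=ar,\qquad n=r^2,\qquad j=n^\varrho,\qquad b=(\log_2r)^2.
\]
Split the indices into $a$ groups of size $r$. Call a tuple aligned if its $i$-th entry lies in the $i$-th group for every $i$. A word of length $\ell=ab\log_2r$ encodes $b$ aligned tuples $I_1,\dots,I_b$. Define
\[
f_s(w)=256\sum_{t=1}^b2^{-t}\chi(s_{I_t}).
\]

A program for $f_s$ stores, as a coordinate vector, the digits read from the current index and the entries of $s$ already looked up for the current tuple. One further coordinate accumulates the sum. There are at most $2^ar+1$ coordinates, and every partial product maps a coordinate vector to a vector of norm at most $256$. Hence $\beta=256^2(2^ar+1)$ is a bound. For large $r$, the plant of Lemma~\ref{lem:plant}(b) is $n$-regular, has order at most $n$, and has at most $\log^4n$ modes.

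A random tuple is aligned with probability at least $a^{-a}$, and it is then uniform among the aligned tuples. With probability $1-o(1)$, the $\nu^\varsigma$ given pairs therefore contain $jb$ aligned ones. Use these tuples and their signs to simulate $j$ rounds of the game in polynomial time, and test whether $|Y_j|\ge4^j$.

For independent signs, the test succeeds with probability $1-o(1)$ by Lemma~\ref{lem:grow}. For the signs $\chi(s_I)$, it therefore succeeds with probability at least $2/3-o(1)$. In that case the simulation is the game of $f_s$, so some $s$ has the required property.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have studied noise-free MJLSs with measured modes, known transition probabilities and a partially measured state. Given a bound on the order, mean-square stabilizability and detectability suffice for model-free stabilization and for eventual exact optimality. With unlimited computation, the settling time is polynomial in the dimensions and the condition number, and its quadratic dependence on the order is optimal up to logarithmic factors. Under the stated cryptographic assumptions, no efficient controller has a polynomial guarantee of this kind. An efficient output-feedback Q-learning method with such a guarantee must then rely on additional structure. Finding the weakest such structure, and extending the upper bound to noisy measurements, remain open.

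\end{document}
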